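# A SHORT PROOF OF THE RATE OF CONVERGENCE OF LEAST SQUARES UNDER QUALITATIVE SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

Mammen (1991) showed that least squares over functions whose $(m-1)$st derivative has $k$ monotone pieces and oscillation of order $D$ converges at the rate $(kD)^{1/(2m+1)}n^{-m/(2m+1)}$, whatever the design. We prove this by expanding the error in one orthonormal basis and bounding each coordinate separately. No entropy bound, chaining or maximal inequality is used. The argument is nonasymptotic and needs only $p>4m/(2m-1)$ moments of the errors.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Shape restrictions, least squares, total variation, arbitrary design, piecewise polynomials.

## 1. Introduction.

Suppose that we observe

$$Y_i=\mu(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with independent centered errors $\varepsilon_i$. The design points $x_i\in[0,1]$ are arbitrary and may coincide. For integers $m,k\ge1$ and $D>0$, the regression function $\mu$ is assumed to lie in the following class $\mathscr H_{m,k,D}$ of functions $\nu:[0,1]\to\mathbb R$.

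- If $m=1$: $\sup\nu-\inf\nu\le D$, and $[0,1]$ can be split into at most $k$ intervals on each of which $\nu$ is monotone.
- If $m\ge2$: $\nu^{(m-2)}(x)-\kappa x$ is Lipschitz with constant $D$ for some $\kappa\in\mathbb R$, and $[0,1]$ can be split into at most $k$ intervals on each of which $\nu^{(m-2)}$ is convex or concave.

We identify a function with its vector of values at the design points and write

$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf_ig_i,\qquad \|f\|_n^2=\langle f,f\rangle_n .$$

A least squares estimator $\hat\mu_n$ is any minimizer of $\|Y-\nu\|_n$ over $\nu\in\mathscr H_{m,k,D}$. The main result of Mammen (1991), his Theorem 2, is that

$$\|\hat\mu_n-\mu\|_n=O_P\big((kD)^{1/(2m+1)}n^{-m/(2m+1)}\big),\tag{1.2}$$

provided that for some $\beta>0$

$$\sup_{n,i}E\exp(\beta\varepsilon_i^2)<\infty.\tag{1.3}$$

Here $m$ is fixed, while $k$, $D$, $\mu$, the design and the error distributions may depend on $n$. (The degenerate case $\liminf\sqrt n\,kD=0$ requires an additional term $n^{-1/2}$; see Remark A.)

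The original proof rests on two substantial results. One is the metric entropy of balls in $L_1$ Sobolev spaces [Birman and Solomjak (1967), Babenko (1979)]. The other is a theorem that converts entropy into rates by chaining [van de Geer (1990)]. Entropy also underlies the corresponding results for total variation penalties and constraints in Mammen and van de Geer (1997) and Guntuboyina, Lieu, Chatterjee and Sen (2020).

Arguments without entropy are known in special cases. Zhang (2002) treats isotonic regression by means of the explicit formula for that estimator. The closest work for general $m$ is Ortelli and van de Geer (2021, Section 3.2 of the arXiv version). They analyze the penalized estimator by projecting onto piecewise polynomials at a single scale, for an equispaced design and Gaussian errors. Their bound for the squared error has an extra factor $(\log n)^{1/(2m+1)}$.

We project at all dyadic scales, using ideas from wavelet thresholding. Multiscale bases of piecewise polynomials are due to Alpert (1993). Versions orthonormal for the empirical measure appear in Kohler (2003) and Harbrecht and Multerer (2022). That total variation controls the $\ell_1$ norm of each level of coefficients is used by Donoho and Johnstone (1998). Thresholds that grow beyond a critical level were used to remove logarithms by Delyon and Juditsky (1996), and thresholding under moment conditions is studied by Averkamp and Houdré (2005).

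Two observations make these ideas yield (1.2). First, dyadic splitting in the variable $(x_i+i/n)/2$ controls both the length of a block and its number of points, so that nothing need be assumed about the design. Second, the thresholds can be inserted term by term into the basic inequality for least squares, although $\hat\mu_n$ is not a thresholding estimator.

Section 2 states the result and discusses its hypotheses. Section 3 contains the proof.

## 2. Asymptotic results.

Let $\mathscr P\subset\mathbb R^n$ consist of the vectors given by polynomials of degree less than $m$, and let $\Pi$ be the orthogonal projection onto $\mathscr P$.

**THEOREM 1.** *Assume (1.1) with $\mu\in\mathscr H_{m,k,D}$. Let the errors be independent with $E\varepsilon_i=0$ and $E|\varepsilon_i|^p\le\sigma^p$, where $\sigma>0$ and $p>4m/(2m-1)$. Then every least squares estimator satisfies $\hat\mu_n-\mu=\Pi\varepsilon+g$, where $g\perp\mathscr P$ and*

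$$E\|g\|_n^2\le C\,(kD)^{2/(2m+1)}\Big(\frac{\sigma^2}{n}\Big)^{2m/(2m+1)}.\tag{2.1}$$

*The constant $C$ depends only on $m$ and $p$.*

**COROLLARY.** *Under (1.3), for arbitrary sequences $k=k(n)$, $D=D(n)$ and $\mu=\mu_n\in\mathscr H_{m,k,D}$,*

$$\|\hat\mu_n-\mu\|_n=O_P\big((kD)^{1/(2m+1)}n^{-m/(2m+1)}+n^{-1/2}\big).\tag{2.2}$$

*In particular, (1.2) holds whenever $\liminf\sqrt n\,kD>0$.*

PROOF. By (1.3) the sixth moments are uniformly bounded, so Theorem 1 applies with $p=6$. Since $\dim\mathscr P\le m$, we have $E\|\Pi\varepsilon\|_n^2\le m\sigma^2/n$. Markov's inequality gives (2.2). The first term in (2.2) equals $(\sqrt n\,kD)^{1/(2m+1)}n^{-1/2}$, which gives the last assertion. □

REMARK A. Mammen states (1.2) for arbitrary sequences, but the theorem quoted in his proof requires $kD$ to be bounded away from zero. Some restriction is necessary. By Theorem 1,

$$\|\hat\mu_n-\mu\|_n\ge\|\Pi\varepsilon\|_n\ge\Big|\frac1n\sum_{i=1}^n\varepsilon_i\Big|,$$

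so (1.2) fails for standard normal errors if $\liminf\sqrt n\,kD=0$. The corollary therefore gives (1.2) for exactly those sequences $k(n),D(n)$ for which it is true.

REMARK B. An affine change of variable reduces an interval of length $L$ to $[0,1]$ and replaces $D$ by $L^{m-1}D$. A random design is covered by conditioning, if the assumptions on the errors hold given the design. The proof bounds $\|g\|_n^2$ by a random variable that does not depend on the choice of minimizer, so no measurable selection is needed.

REMARK C. Mammen expected that (1.3) could be weakened, and Theorem 1 confirms this. The exponent $4m/(2m-1)$ cannot be lowered. To see this, let $2\le p<4m/(2m-1)$, $x_i=i/n$ and $\mu=0$. Let each error equal $\pm n^{1/p}$ with probability $1/(2n)$ for each sign, and $0$ otherwise, so that $E|\varepsilon_i|^p=1$.

With probability $(1-1/n)^{n-1}\ge1/3$, exactly one error, say $\varepsilon_i$, is nonzero. The data are then interpolated by $\varepsilon_i\,\phi(n(x-x_i))$, where $\phi(t)=(\max\{1-t^2,0\})^m$. The function $\phi^{(m-1)}$ is continuous and bounded and has finitely many monotone pieces. Hence the interpolant lies in $\mathscr H_{m,k,D}$ with $D=cn^{m-1+1/p}$, where $k$ and $c$ depend only on $m$. On this event $\|\hat\mu_n-\mu\|_n=n^{1/p-1/2}$, which is of larger order than the rate $n^{(1/p-1)/(2m+1)}$ in (1.2).

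Baraud (2026) has a related example for unimodal regression. We make no claim about $p=4m/(2m-1)$, or about the best exponent when $k$ and $D$ are both fixed.

## 3. Proof of Theorem 1.

Put $s=m-\frac12$. Let $\mathscr V(V)$ be the set of $(m-1)$-fold indefinite integrals $f$, with arbitrary constants of integration, of functions $h:[0,1]\to\mathbb R$ of total variation at most $V$. For $m=1$ this means $f=h$. Variation is understood pointwise.

**LEMMA 1.** $\mathscr H_{m,k,D}\subset\mathscr V(4kD)$.

PROOF OF LEMMA 1. Let $\nu\in\mathscr H_{m,k,D}$. For $m=1$ take $h=\nu$. For $m\ge2$ let $h$ be the right derivative of $\nu^{(m-2)}$, with $h(1)=h(1-)$. It exists by piecewise convexity or concavity, and the Lipschitz function $\nu^{(m-2)}$ is an indefinite integral of it.

In both cases $h$ has at most $k$ monotone pieces and takes values in an interval of length $2D$. Each piece, and each passage from one piece to the next, contributes at most $2D$ to the variation. □

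**LEMMA 2.** *The space $\mathscr P^\perp$ has an orthonormal basis, depending only on $m$ and the design, which is divided into finitely many sets $\mathscr E_0,\mathscr E_1,\dots$ such that, for all $j$, all $V$ and all $f\in\mathscr V(V)$,*

$$\#\mathscr E_j\le 2m\,2^j,\qquad \sum_{e\in\mathscr E_j}|\langle f,e\rangle_n|\le 2m\,V\,2^{-s(j-1)}.\tag{3.1}$$

PROOF OF LEMMA 2. Order the design so that $x_1\le\dots\le x_n$. The numbers

$$u_i=\tfrac12\,(x_i+i/n)\in(0,1]$$

are strictly increasing. Call the nonempty sets $\{i:(l-1)2^{-j}<u_i\le l2^{-j}\}$, $l=1,\dots,2^j$, the *blocks of level $j$*. Each is the union of at most two blocks of level $j+1$. A block $B=\{a,\dots,b\}$ of level $j$ satisfies

$$(x_b-x_a)+\frac{b-a}{n}=2(u_b-u_a)<2^{-(j-1)}.\tag{3.2}$$

Let $S_j$ be the space of vectors that agree on each block of level $j$ with some polynomial in $x_i$ of degree less than $m$. Then $\mathscr P=S_0\subset S_1\subset\cdots$. For large $j$ all blocks are singletons by (3.2), and then $S_j=\mathbb R^n$.

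Both $S_j$ and $S_{j+1}$ are orthogonal sums over the blocks $B$ of level $j$. So the orthogonal complement of $S_j$ in $S_{j+1}$ is the orthogonal sum of the spaces

$$W_B=\{w\in S_{j+1}:\ w=0\text{ outside }B,\ w\perp\mathscr P\},$$

each of dimension at most $2m$. Choose an orthonormal basis of each $W_B$, and let $\mathscr E_j$ be the union of these bases. Together the $\mathscr E_j$ form an orthonormal basis of $\mathscr P^\perp$, and the first bound in (3.1) holds.

Now let $f\in\mathscr V(V)$, with $h$ as in the definition. Fix a block $B=\{a,\dots,b\}$ of level $j$, and let $v_B$ be the variation of $h$ on $[x_a,x_b]$. Up to a polynomial of degree less than $m$, the function $f$ equals the $(m-1)$-fold integral $r$ of $h-h(x_a)$ starting from $x_a$. We have $r(x_a)=0$ and, by (3.2),

$$|r|\le v_B\,2^{-(m-1)(j-1)}\quad\text{on }[x_a,x_b].$$

For a unit vector $e\in W_B$, the Cauchy–Schwarz inequality and (3.2) give

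$$|\langle f,e\rangle_n|=|\langle r,e\rangle_n|\le\Big(\frac1n\sum_{i=a+1}^b r(x_i)^2\Big)^{1/2}\le v_B\,2^{-s(j-1)}.$$

The intervals $[x_a,x_b]$ of one level have disjoint interiors, so $\sum_Bv_B\le V$. Summing over the at most $2m$ basis vectors of each block proves the second bound. □

We next bound the noise coefficients $z_e=\langle\varepsilon,e\rangle_n$ in this basis. For a constant $c_p$ depending only on $p$,

$$E|z_e|^p\le\tau^p,\qquad\text{where }\tau=c_p\,\sigma/\sqrt n.\tag{3.3}$$

Indeed, the inequality of Marcinkiewicz and Zygmund (1937) states that $E|\sum\xi_i|^p\le c_p^p\,E(\sum\xi_i^2)^{p/2}$ for independent centered $\xi_i$ and $p\ge2$. Apply it to $\xi_i=e_i\varepsilon_i/\sqrt n$, and use Jensen's inequality with the weights $e_i^2/n$, which sum to $1$.

[For $p=6$, the only case the corollary needs, one can simply multiply out $E(\sum\xi_i)^6$. Terms in which some index occurs exactly once vanish. Each of the $41$ remaining patterns of equal indices contributes at most $\sigma^6$, because $\sum_iE|\xi_i|^q\le\sigma^q$ for $2\le q\le6$.]

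We can now prove the theorem. Put $f=\hat\mu_n-\mu$ and $V=8kD$, so that $f\in\mathscr V(V)$ by Lemma 1. The class $\mathscr H_{m,k,D}$ is invariant under the addition of polynomials of degree less than $m$. Hence the residual $Y-\hat\mu_n=\varepsilon-f$ is orthogonal to $\mathscr P$. This means that $f=\Pi\varepsilon+g$ with $g\perp\mathscr P$.

Comparing $\hat\mu_n$ with the competitor $\mu+\Pi\varepsilon$ gives $\|\varepsilon-\Pi\varepsilon-g\|_n^2\le\|\varepsilon-\Pi\varepsilon\|_n^2$, that is, $\|g\|_n^2\le2\langle\varepsilon,g\rangle_n$. We keep part of the square on the right, as in Liang, Rakhlin and Sridharan (2015). With $\theta_e=\langle g,e\rangle_n=\langle f,e\rangle_n$,

$$\tfrac14\|g\|_n^2\le\langle\varepsilon,g\rangle_n-\tfrac14\|g\|_n^2=\sum_j\sum_{e\in\mathscr E_j}\big(z_e\theta_e-\tfrac14\theta_e^2\big).\tag{3.4}$$

For real $z,\theta$ and every $\lambda>0$,

$$z\theta-\tfrac14\theta^2\le z^2\qquad\text{and}\qquad z\theta-\tfrac14\theta^2\le\lambda|\theta|+\lambda^{2-p}|z|^p.\tag{3.5}$$

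The first inequality is $(z-\theta/2)^2\ge0$. The second is clear if $|z|\le\lambda$, and follows from the first if $|z|>\lambda$.

Define the real number $N>0$ by $V=\tau N^{s+1}$, and put $t_j=2^j/N$. The assumption on $p$ says that $1/(p-2)<s$, so we can fix $\alpha$ with

$$\frac1{p-2}<\alpha<s.$$

(For $p=6$, the choice $\alpha=1/3$ works for every $m$.)

On a level with $t_j<1$, use the first inequality in (3.5). By (3.1) and (3.3), this level contributes to (3.4) at most $\sum_{e\in\mathscr E_j}z_e^2$, whose expectation is at most

$$2m\,2^j\tau^2=2mN\tau^2\,t_j.$$

On a level with $t_j\ge1$, use the second inequality with $\lambda=\tau t_j^\alpha$. By (3.1), this level contributes at most

$$2m\lambda V2^{-s(j-1)}+\lambda^{2-p}\sum_{e\in\mathscr E_j}|z_e|^p,$$

whose expectation is at most

$$2mN\tau^2\big(2^s\,t_j^{\alpha-s}+t_j^{1-\alpha(p-2)}\big).$$

Both exponents of $t_j$ here are negative. Since $t_{j+1}=2t_j$, the sum over all levels consists of three geometric series, and

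$$E\|g\|_n^2\le 8mN\tau^2\Big(2+\frac{2^s}{1-2^{\alpha-s}}+\frac1{1-2^{1-\alpha(p-2)}}\Big).$$

Finally, $N\tau^2=(8kD)^{2/(2m+1)}(c_p^2\sigma^2/n)^{2m/(2m+1)}$. This proves (2.1). □

## REFERENCES

ALPERT, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24** 246–262.

AVERKAMP, R. and HOUDRÉ, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: Functionality. *Ann. Statist.* **33** 2164–2193.

BABENKO, K. I. (1979). *Theoretical Foundations and Construction of Numerical Algorithms for the Problems of Mathematical Physics.* Nauka, Moscow. (In Russian.)

BARAUD, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

BIRMAN, M. S. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

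DELYON, B. and JUDITSKY, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

GUNTUBOYINA, A., LIEU, D., CHATTERJEE, S. and SEN, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* **48** 205–229.

HARBRECHT, H. and MULTERER, M. (2022). Samplets: Construction and scattered data compression. *J. Comput. Phys.* **471** 111616.

KOHLER, M. (2003). Nonlinear orthogonal series estimates for random design regression. *J. Statist. Plann. Inference* **115** 491–520.

LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory* 1260–1285.

MAMMEN, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.

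MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

MARCINKIEWICZ, J. and ZYGMUND, A. (1937). Sur les fonctions indépendantes. *Fund. Math.* **29** 60–90.

ORTELLI, F. and VAN DE GEER, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* **49** 2755–2773. arXiv:1904.10871.

VAN DE GEER, S. (1990). Estimating a regression function. *Ann. Statist.* **18** 907–924.

ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
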